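# The optimal rate of Newton-type methods for projection on the intersection of random convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projection of the origin on the intersection of $n$ sets $\{x\in\mathbb R^m: A_ix-b_i\in C\}$. Here $A_i$ and $b_i$ are Gaussian, $C\subset\mathbb R^d$ is any fixed non-affine closed convex set, $n$ is proportional to $m$, and a strict feasibility condition holds. A round of an algorithm consists of an arbitrary nonlinear computation, followed by linear algebra with at most $m^{1/4}$ auxiliary matrices and at most $m^{1/4}$ products by the constraint matrix and by its transpose. We determine the smallest mean square error attainable in $k$ rounds. With probability tending to one, and up to an additive term $m^{-1/50}$, it is the $k$-th iterate of the classical Newton method for an explicit convex function of one variable. It is attained by a Newton method with Gaussian-smoothed projections. The optimal sequence always converges superlinearly, but its order never exceeds $3/2$. The order equals $3/2$ for polyhedra and for convex bodies with $C^3$ boundary.

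*MSC:* 90C53, 90C60, 60B20

*Keywords:* Projections, Semi-smooth Newton algorithm, Lower bounds, Random convex sets

## 1. Introduction

Consider closed convex sets $E_1,\dots,E_n\subset\mathbb R^m$, each with a simple projection, and a point that has to be projected on $E=\bigcap_iE_i$. The classical methods, such as Dykstra's [9], need many sweeps through the sets. Stošić, Xavier and Dodig [20] proposed to evaluate all the projections and their Jacobians in parallel, and to leave a linear system to a central node. The cost of such a scheme is the number of times that the projections are evaluated. This leads to the following question.

**Problem 1.** If linear algebra is cheap, how small can the error be after $k$ rounds of projections, and which method attains this error?

The method of [20] is a semi-smooth Newton method [19]. Its Newton matrix is shown there to be invertible at a nondegenerate solution when the boundaries are smooth. The resulting quadratic convergence is local, in a neighbourhood that may shrink with $m$ and $n$. For half-spaces the method is the primal-dual active set method [12]. Very small iteration counts were observed on random simplicial cones [10], and global linear convergence is known for nearly orthogonal constraints [2]. On some discretized problems the count grows with the dimension [17].

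All these results concern particular algorithms. So does the state evolution of [5], which describes iterations with saddle point steps on Gaussian data. For smooth unconstrained minimization, worst-case lower bounds for second-order methods are given in [1]. The results closest to ours are those of Celentano, Montanari and Wu [6] and Montanari and Wu [16]. They find the optimal error of *first-order* methods in Gaussian estimation problems after a fixed number of matrix-vector products. We know of no corresponding result for methods that solve linear systems, even for half-spaces.

We solve Problem 1 for Gaussian preimages of an arbitrary fixed convex set, under a strict feasibility condition (Section 2). We allow all algorithms that do a polynomially bounded amount of linear algebra in each round (Definition 1). The set determines a convex function $F$ of one variable, and the optimal mean square error satisfies, up to $m^{-1/50}$,

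$$v_{k+1}=v_k-\frac{F(v_k)}{F'(v_k)} .$$

It follows that no method in this class converges quadratically before its error is a negative power of $m$. For polyhedra and smooth bodies, and for $\varepsilon\ge 2m^{-1/100}$, the optimal number of rounds for accuracy $\varepsilon$ is $\log_{3/2}\log(1/\varepsilon)+O(1)$. For the worst convex sets it is of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

We use Gaussian conditioning [3,4], in a finite-dimensional form close to [13,14]. Orthogonalization was used for lower bounds in [16], and iterations with orthogonal increments appear in [15]. Smoothing a projection by convolution is a standard device [7]. The main new ingredient is Lemma 5, which shows that a whole round of adaptive linear algebra can do no better than one affine approximation of the projection.

## 2. Problem reformulation

Fix $\alpha>0$ and a nonempty closed convex set $C\subset\mathbb R^d$ that is not an affine subspace. Let $n=\lfloor\alpha m\rfloor$, $N=nd$, and

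$$E_i=\{x\in\mathbb R^m: A_ix-b_i\in C\},\qquad i=1,\dots,n .$$

The entries of $A_i\in\mathbb R^{d\times m}$ are $\mathcal N(0,1/m)$, those of $b_i$ are $\mathcal N(0,1)$, and all are independent. We stack them into $A\in\mathbb R^{N\times m}$ and $b\in\mathbb R^N$. We look for $x^*=P_E(0)$. Finitely many different shapes are covered by taking for $C$ their product.

We write $|\cdot|$ for the Euclidean and Frobenius norms. On both $\mathbb R^m$ and $\mathbb R^N$ we put

$$\langle u,v\rangle=u^Tv/m,\qquad \|u\|=|u|/\sqrt m ,$$

and distances and unit vectors in these spaces refer to $\|\cdot\|$. Positive constants $c,c_0,\dots$ and the constants in $O(\cdot)$ depend only on $C$ and $\alpha$. "With high probability" means with probability tending to one as $m\to\infty$, uniformly over the algorithms considered. The letters $Z,Z',Z_0,Z_1,\dots$ denote independent standard Gaussian vectors in $\mathbb R^d$.

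Let $P=P_C$ and $Q=I-P$. On $\mathbb R^N$ these maps act block by block. The map $Q$ is the $1$-Lipschitz gradient of the convex function $\frac12\operatorname{dist}(\cdot,C)^2$. Hence $DQ$ exists almost everywhere, is symmetric, and satisfies $0\preceq DQ\preceq I$.

Throughout the paper we assume the following.

**Condition 1.** *The function $f(t)=\big(\alpha\,\mathbb E|Q(tZ-Z')|^2\big)^{1/2}-t$ is negative at some $r_1>0$.*

This holds for every $C$ if $\alpha d<1$. For $C=(-\infty,0]$ it means $\alpha<2$, the classical threshold for feasibility of random linear inequalities.

The function $f$ is convex and $f(0)>0$. Let $r$ be its unique zero in $(0,r_1)$, and put

$$R^2=1+r^2,\qquad \beta=1-\alpha\,\mathbb E\operatorname{tr}DQ(RZ).$$

Thus $\alpha\,\mathbb E|Q(RZ)|^2=r^2$. Gaussian integration by parts gives $f'(r)=-\beta$, so $\beta>0$.

The semi-smooth equations of [20] have the following counterpart. We have $x=x^*$ as soon as, for some $y,\lambda\in\mathbb R^N$,

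$$\lambda=Q(y),\qquad y=Ax-b+\lambda,\qquad \beta x=-A^T\lambda . \tag{1}$$

For $0\le v\le r^2$ let $Q_v(o)=\mathbb E\,Q(o+\sqrt vZ)$, and let $O_v\sim\mathcal N(0,(R^2-v)I_d)$ be independent of $Z,Z'$. Define

$$K(v)=\alpha\,\mathbb E\,|Q(O_v+\sqrt vZ)-Q_v(O_v)|^2,\qquad F(v)=v-K(v),$$

$$\Phi(v)=v-\frac{F(v)}{F'(v)}=\frac{K(v)-vK'(v)}{1-K'(v)},\qquad v_0=r^2,\quad v_{k+1}=\Phi(v_k). \tag{2}$$

**Lemma 1.**

(a) *$K$ is concave, $K(0)=0$, and $K'(v)=\alpha\,\mathbb E|DQ_v(O_v)|^2\in(0,1-\beta]$. The function $vK''(v)$ is bounded and tends to $0$ as $v\to0$.*

(b) *If $Y,Y'\sim\mathcal N(0,R^2I_d)$ are jointly Gaussian with cross-covariance $\rho R^2I_d$, then $\alpha\,\mathbb E|Q(Y)-Q(Y')|^2\le 2(1-\beta)(1-\rho)R^2$.*

(c) *$0\le\Phi(v)\le K(v)\le(1-\beta)v$.*

(d) *Let $w_0=r^2$ and $w_k\in[0,r^2]$. If $w_{j+1}\ge\Phi(w_j)-\eta$ for $j<k$, then $w_k\ge v_k-O(\eta)$. If $w_{j+1}\le\Phi(w_j)+\eta$ for $j<k$, then $w_k\le v_k+O(\eta)$.*

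**Proof.** Let $a_j$ be the squared $L^2$ norm of the component of degree $j$ in the Hermite expansion of $Q(RZ)$. For $Y,Y'$ as in (b) we have $\mathbb E\,Q(Y)^TQ(Y')=\sum_ja_j\rho^j$. Taking $Y=O_v+\sqrt vZ$ and $Y'=O_v+\sqrt vZ'$, we get, with $\rho=1-v/R^2>0$,

$$K(v)=\alpha\sum_ja_j(1-\rho^j),\qquad K'(v)=\frac\alpha{R^2}\sum_jja_j\rho^{j-1}.$$

The component of degree $j-1$ of $DQ(RZ)$ has squared norm $ja_j/R^2$, which gives the formula for $K'$ in (a). We have $K'>0$ because $Q$ is not constant, and $K'(0)\le1-\beta$ because $|DQ|^2\le\operatorname{tr}DQ$. The claim on $vK''$ follows by dominated convergence, since $(j-1)(1-\rho)\rho^{j-2}\le1$. Part (b) follows from $1-\rho^j\le j(1-\rho)$ on $[-1,1]$.

The map $u\mapsto K(v)+K'(v)(u-v)$ is an increasing contraction with fixed point $\Phi(v)$. It is nonnegative at $0$ and sends $v$ to $K(v)\le(1-\beta)v$. This gives (c).

Finally, $\Phi'=FF''/F'^2$ is nonnegative and bounded, and $\Phi'\le1/2$ on some interval $(0,c]$. In the first case of (d), only the indices with $w_j<v_j$ matter. In the second, $w_j\le(1-\beta)^jr^2+\eta/\beta$, and we may assume that $\eta$ is small. So in both cases the relevant points lie in $[0,c]$ after $O(1)$ steps, and from then on the errors add up as a geometric series. □

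## 3. Smoothed Newton algorithm

We first describe the class of competing methods.

**Definition 1.** A *$k$-round algorithm* knows $C$, $\alpha$ and $b$, and may be randomized. It learns about $A$ through *steps*. In a step it chooses $\lambda\in\mathbb R^N$ and receives $A^T\lambda$, and then chooses $z\in\mathbb R^m$ and receives $Az$. The steps are grouped into $k$ rounds of at most $m^{1/4}$ steps each.

At the beginning of a round the algorithm chooses at most $m^{1/4}$ matrices $M_j\in\mathbb R^{N\times N}$. Every $\lambda$ of that round must be a linear combination of vectors $M_ju$, where $u$ is $b$, an earlier $\lambda$, or an earlier product $Az$.

The matrices, the coefficients of the combinations, the vectors $z$ and the output are arbitrary measurable functions of everything seen before they are chosen.

**Example 1.** Any vector computed before a round can be written as $M_jb$. So at the beginning of a round one may evaluate projections, their generalized Jacobians, or derivatives of barrier functions, and one may build preconditioners from the information at hand. During the round one may run Krylov or stationary iterations on the resulting linear systems. Thus an iteration of a semi-smooth Newton, smoothing Newton or interior point method is one round, provided that its systems are solved in this way within the budget.

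Some bound on the number of products is needed, since an algorithm that reads all of $A$ can compute $x^*$ between two rounds. □

The semi-smooth Newton method replaces the first equation of (1) by its linearization at the current point $o$. We use instead

$$\lambda=Q_w(o)+DQ_w(o)(y-o),\qquad y=Ax-b+\lambda,\qquad\beta x=-A^T\lambda, \tag{3}$$

where $w$ is the predicted mean square error. The inner loop below solves (3) approximately (see Remark 1). The $d$-dimensional integrals $Q_w$ and $DQ_w$ are computed separately for each set.

**Algorithm.** Put $\theta=m^{-1/10}$, $t=0$, $x^0=0$, $y^0=-b$ and $u_0=r^2$. At the beginning of each round set $o=y^t$ and $w=u_t$, and evaluate $Q_w(o)$ and $DQ_w(o)$. Then, as long as the number

$$\sigma_{t+1}^2=u_t-K(w)-K'(w)(u_t-w)$$

is at least $\theta$, do the following.

1. Set $\lambda_{t+1}=Q_w(o)+DQ_w(o)(y^t-o)$.
2. Let $q_{t+1}$ be the normalized component of $-A^T\lambda_{t+1}$ orthogonal to $q_1,\dots,q_t$.
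3. Obtain $g_{t+1}$ from $Aq_{t+1}$ by replacing its component in $\operatorname{span}(\lambda_1,\dots,\lambda_{t+1})$ with that of a new standard Gaussian vector.
4. Set $x^{t+1}=x^t+\sigma_{t+1}q_{t+1}$, $y^{t+1}=y^t+\sigma_{t+1}g_{t+1}$ and $u_{t+1}=u_t-\sigma_{t+1}^2$, and increase $t$.

If the component in item 2 vanishes, we take $q_{t+1}=0$ and let $g_{t+1}$ be the new Gaussian vector. The output of a round is the current $x^t$. This is an algorithm in the sense of Definition 1.

## 4. Main theorem

**Theorem 2.** *Assume Condition 1, and let $v_k$ be given by (2). Then $E\ne\emptyset$ with high probability, and the following hold for every $k\ge1$, which may depend on $m$.*

(a) *The output $x$ of any $k$-round algorithm satisfies, with high probability,*
$$\|x-x^*\|^2\ge v_k-m^{-1/50}.$$

(b) *The smoothed Newton algorithm makes $O(\log m)$ steps per round. Its output $x$ after $k$ rounds satisfies, with high probability,*
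$$\|x-x^*\|^2\le v_k+m^{-1/50}.$$

The proof rests on four lemmas.

### 4.1. Auxiliary lemmas

Besides the standard concentration inequalities, we use two known results.

*Gordon's inequality* ([11], in the form given in [21]). Let $U,V$ be compact, let $\psi$ be continuous, and let $\Gamma,g,h$ have independent standard Gaussian entries. Then

$$\mathbb P\Big(\min_{u\in U}\max_{v\in V}\,[u^T\Gamma v+\psi(u)]<t\Big)\le2\,\mathbb P\Big(\min_{u\in U}\max_{v\in V}\,[\,|u|h^Tv+|v|g^Tu+\psi(u)]\le t\Big).$$

*Warren's bound* [18,22]. A family of $s\ge p$ real polynomials of degree at most $e$ in $p$ variables has at most $(O(es/p))^p$ sign vectors in $\{-1,0,1\}^s$.

**Lemma 2.** *With high probability, for every $e\in\mathbb R^N$ with $\|e\|\le c_0$ there is $x$ with $\|x\|\le r_1$ and $Ax-b-e\in C^n$. In particular $E\neq\emptyset$ and $\|x^*\|\le r_1$.*

**Proof.** Intersecting $C$ with a large ball preserves $f(r_1)<0$, so we may assume that $C$ is compact. The support function of the compact convex set $\{Ax-b-u:\|x\|\le r_1,\ u\in C^n\}$ is

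$$\lambda\mapsto\max_{\|x\|=r_1}\langle\lambda,Ax\rangle+\max_{u\in C^n}\langle\lambda,-b-u\rangle .$$

We need its minimum over $\|\lambda\|=1$ to be at least $c_0$. The comparison quantity in Gordon's inequality is

$$r_1\|h\|+\min_{\|\lambda\|=1}\max_{u\in C^n}\langle\lambda,r_1g-b-u\rangle\ \ge\ r_1\|h\|-\|Q(r_1g-b)\| .$$

The right-hand side tends to $-f(r_1)>0$ in probability. □

Now consider any adaptive sequence of steps $(\lambda_t,z_t)$, $t\le T$, where $T\le m^{1/4}\log^2m$ is deterministic. It need not obey the restrictions of Definition 1. Let

$$L_t=\operatorname{span}(\lambda_1,\dots,\lambda_t),\qquad X_t=\operatorname{span}(z_1,\dots,z_t).$$

Let $\ell_t$ and $q_t$ be the Gram–Schmidt vectors of these two sequences, taken to be $0$ when the span does not grow. Write $\pi$ for orthogonal projections. With new standard Gaussian vectors $\tilde h_t,\tilde g_t$, put

$$h_t=(I-\pi_{X_{t-1}})A^T\ell_t+\pi_{X_{t-1}}\tilde h_t,\qquad g_t=(I-\pi_{L_t})Aq_t+\pi_{L_t}\tilde g_t .$$

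If $\ell_t=0$ we put $h_t=\tilde h_t$, and if $q_t=0$ we put $g_t=\tilde g_t$. Later steps may depend on these vectors.

Suppose that $A$ has been revealed on $X$ and $A^T$ on $L$. Then $(I-\pi_L)A(I-\pi_X)$ has the same conditional law as if $A$ were replaced by an independent copy. This follows by induction from the independence of orthogonal components of a Gaussian matrix. Hence *each of $h_1,g_1,h_2,g_2,\dots$ is a standard Gaussian vector, independent of everything that precedes it.* Also,

$$Az_t\in\operatorname{span}(g_1,\dots,g_t,\lambda_1,\dots,\lambda_t). \tag{4}$$

Put $\delta=m^{-1/5}$, and for $\xi\in\mathbb R^T$ define

$$Gx=\sum_s\langle q_s,x\rangle g_s,\qquad H\lambda=\sum_s\langle\ell_s,\lambda\rangle h_s,\qquad g(\xi)=\sum_s\xi_sg_s,\qquad\mu(\xi)=Q(g(\xi)-b).$$

For $x\in X_t$ and $\lambda\in L_t$, the vectors $Gx$ and $H\lambda$ involve only the indices $s\le t$.

**Lemma 3.** *With high probability, $\|b\|$ and the operator norms of $G$, $H$ and $g(\cdot)$ are $O(1)$, and the following hold.*

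(a) *For unit vectors $x\in X_T$ and $\lambda\in L_T$,*
$$Ax=Gx+H^Tx+O(\delta),\qquad A^T\lambda=H\lambda+G^T\lambda+O(\delta),\qquad H^TH\lambda=\lambda+O(\delta).$$

(b) *If moreover $\lambda\perp L_t$, then $\pi_{X_t}H\lambda=O(\delta)$.*

(c) *For all $\xi,\xi'$ with $|\xi|=|\xi'|=r$,*
$$\|\mu(\xi)\|^2=r^2+O(\delta),\qquad\langle\mu(\xi),g(\xi')\rangle=(1-\beta)\xi^T\xi'+O(\delta),$$
$$\|\mu(\xi)-\mu(\xi')\|^2\le(1-\beta)|\xi-\xi'|^2+O(\delta).$$

**Proof.** With high probability, the Gram matrices of $(h_s)$ and $(g_s)$ differ entrywise from $I$ and $\alpha dI$ by at most $m^{-1/2}\log m$. Since $Tm^{-1/2}\log m=O(\delta)$, this gives the norm bounds and the last relation in (a).

For nonzero $\ell_s$ and $q_t$, the number $\langle\ell_s,Aq_t\rangle$ equals $\langle h_s,q_t\rangle$ if $s\le t$, and $\langle\ell_s,g_t\rangle$ if $s>t$. Therefore, for $q_t\neq0$ and $\ell_t\ne0$ respectively,

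$$(A-G-H^T)q_t=-\sum_{s\le t}\langle\ell_s,g_t\rangle\ell_s-\sum_{s>t}\langle h_s,q_t\rangle\ell_s,$$

$$(A^T-H-G^T)\ell_t=-\sum_{s<t}\langle q_s,h_t\rangle q_s-\sum_{s\ge t}\langle g_s,\ell_t\rangle q_s .$$

Each coefficient pairs a Gaussian vector with an earlier vector of norm at most one. So all of them are at most $m^{-1/2}\log m$ in absolute value, with high probability. This proves (a) and (b).

For fixed $\xi,\xi'$, each quantity in (c) is $1/m$ times a sum of $n$ independent subexponential variables. Their expectations satisfy (c), by the definition of $r$, Gaussian integration by parts, and Lemma 1(b). By Bernstein's inequality, a deviation $\delta$ has probability at most $2e^{-cm^{3/5}}$. We take a union bound over a $1/m$-net of the sphere, of size $e^{O(T\log m)}$, and use that $\mu$ is $O(1)$-Lipschitz. □

The next lemma lets us recognize $x^*$.

**Lemma 4.** *On the events of Lemmas 2 and 3, let $\delta\le\eta\le1$, $x\in X_T$ and $\lambda\in L_T$ satisfy*

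$$\|x\|=r,\qquad\|\lambda-Q(Gx-b)\|\le\eta,\qquad\|x+H\lambda\|\le\eta .$$

*Then $\|x-x^*\|^2=O(\eta)$.*

**Proof.** Put $y=Gx-b$. Lemma 3(c), with $\xi_s=\langle q_s,x\rangle$, gives $G^T\lambda=(1-\beta)x+O(\eta)$. By Lemma 3(a),

$$Ax-b=y-\lambda+O(\eta)=P(y)+O(\eta),\qquad A^T\lambda=-\beta x+O(\eta). \tag{5}$$

The vector $Q(y)$ is normal to $C^n$ at $P(y)$, so $\langle Q(y),Ax^*-b-P(y)\rangle\le0$. Here $\|Ax^*\|=O(1)$, since $A$ has bounded operator norm with high probability (we include this in the event of Lemma 3). With (5) we obtain $\langle x,x^*-x\rangle\ge-O(\eta)$.

Write $Ax-b=P(y)+e$ with $\|e\|\le c_1\eta$. Apply Lemma 2 to the vector $-c_0e/(c_1\eta)$, and let $x'$ be the resulting point. Then $(c_0x+c_1\eta x')/(c_0+c_1\eta)\in E$, so $\|x^*\|\le\|x\|+O(\eta)$. Thus

$$\|x^*-x\|^2=\|x^*\|^2-\|x\|^2-2\langle x,x^*-x\rangle\le O(\eta).\qquad\square$$

Let $D=\lfloor m^{1/4}\rfloor+1$. By adding zero steps, we may assume that each round has exactly $D$ steps, and that the output is the last vector $z$ of the last round.

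**Lemma 5.** *Suppose that the first $kD$ of the $T$ steps are those of a $k$-round algorithm. With high probability, for all $j<k$ and all $\xi\in\mathbb R^T$ with $|\xi|=r$,*

$$\operatorname{dist}(\mu(\xi),L_{(j+1)D})^2\ge K(v)-(v-v')K'(v)-O(m^{-1/15}), \tag{6}$$

*where $v=\sum_{s>jD}\xi_s^2$ and $v'=\sum_{s>(j+1)D}\xi_s^2$.*

**Proof.** By Lemmas 1(a) and 3, the left-hand side and $K(v)-(v-v')K'(v)$ are $O(1)$-Lipschitz in $\xi$. So it suffices to treat $\xi$ in a fixed $1/m$-net of size $e^{O(T\log m)}$.

Fix $j$ and condition on the history up to the choice of the matrices of round $j+1$. We denote the conditional expectation by $\mathbb E'$. We may assume that $b$, and the restriction of $g(\cdot)$ to the first $jD$ coordinates, have norm $O(1)$. The vectors $g_s$, $s>jD$, are still independent and standard Gaussian. Let $\gamma\in\mathbb R^{ND}$ be the concatenation of those that belong to round $j+1$.

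*Step 1: the reachable vectors.* By Definition 1 and (4), each $\lambda_t$ of the round is a linear combination of the vectors $M_ib$, $M_ig_s$ and $M_i\lambda_s$ with $s<t$. An element of $L_{(j+1)D}$ is a further combination of the $\lambda_s$. Collect all these coefficients in $\vartheta\in\mathbb R^p$, where $p=O(D^2T)$, and regard them as free parameters. Then every element of $L_{(j+1)D}$ has the form

$$S_\vartheta\gamma+s_\vartheta .$$

The entries of the matrix $S_\vartheta$ and of the vector $s_\vartheta$ are polynomials in $\vartheta$ of degree at most $D+1$, and these polynomials are fixed by the conditioning.

There is no bound on $S_\vartheta$, so we pass to its graph. Put $\kappa=m^{1/30}$ and

$$J_\vartheta=[\,I_N,\ -S_\vartheta/\kappa,\ -s_\vartheta/\kappa\,],\qquad\Pi_\vartheta=J_\vartheta^T(J_\vartheta J_\vartheta^T)^{-1}J_\vartheta,\qquad W=(\mu(\xi),\kappa\gamma,\kappa).$$

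Then $\Pi_\vartheta$ is an orthogonal projector of rank $N$ that annihilates $(S_\vartheta\gamma+s_\vartheta,\kappa\gamma,\kappa)$. Hence

$$|\mu(\xi)-S_\vartheta\gamma-s_\vartheta|\ge|\Pi_\vartheta W| . \tag{7}$$

The entries of $\Pi_\vartheta$ lie in $[-1,1]$. They are rational functions of $\vartheta$ of degree $m^{O(1)}$, with positive denominator $\det(J_\vartheta J_\vartheta^T)$. Compare each entry with all multiples of $m^{-5}$ in $[-1,1]$. By Warren's bound there are at most

$$e^{O(p\log m)}=e^{O(m^{3/4}\log^3m)}$$

outcomes. Choose one projector for each outcome. The resulting family $\mathcal P$ approximates every $\Pi_\vartheta$ within $m^{-3}$ in operator norm.

*Step 2: a fixed projector.* Fix $\xi$ and $\Pi\in\mathcal P$. Put $o=\sum_{s\le jD}\xi_sg_s-b$ and

$$\zeta=\mu(\xi)-Q_v(o)-DQ_v(o)\sum_{jD<s\le(j+1)D}\xi_sg_s .$$

The $n$ blocks $\zeta_i$ are conditionally independent and centred. By Gaussian integration by parts, they are uncorrelated with every coordinate of $\gamma$. Moreover $\mathbb E'|\zeta_i|^2=\varphi(o_i)$, where

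$$\varphi(a)=\mathbb E|Q(a+\sqrt vZ)-Q_v(a)|^2-(v-v')|DQ_v(a)|^2\in[0,dr^2].$$

In particular, the conditional covariance matrix of $\zeta$ is at most $dr^2I$.

Let $\Pi_{11}$ be the upper left $N\times N$ block of $\Pi$, and let $\tau=\operatorname{tr}(I-\Pi_{11})$. The vector $W-(\zeta,0,0)$ is an affine function of $\gamma$. So the cross term vanishes in expectation, and

$$\mathbb E'|\Pi W|^2\ge\mathbb E'\zeta^T\Pi_{11}\zeta\ge\mathbb E'|\zeta|^2-dr^2\tau . \tag{8}$$

Since $\operatorname{tr}\Pi=N$, the remaining diagonal entries of $\Pi$ add up to $\tau$. Hence $\mathbb E'|\Pi(0,\kappa\gamma,\kappa)|^2=\kappa^2\tau$, and

$$(\mathbb E'|\Pi W|^2)^{1/2}\ge\kappa\sqrt\tau-(\mathbb E'|\mu(\xi)|^2)^{1/2}. \tag{9}$$

If $\kappa^2\tau\ge4\,\mathbb E'|\mu(\xi)|^2$, then (9) gives $\mathbb E'|\Pi W|^2\ge\mathbb E'|\mu(\xi)|^2\ge\mathbb E'|\zeta|^2$. Otherwise $\tau=O(m/\kappa^2)$, and we use (8). In both cases

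$$\frac1m\mathbb E'|\Pi W|^2\ge\frac1m\sum_i\varphi(o_i)-O(m^{-1/15}). \tag{10}$$

*Step 3: union bounds.* The function $|\Pi W|/\sqrt m$ of $(g_s)_{s>jD}$ has Euclidean Lipschitz constant at most $(\kappa+r)/\sqrt m$. By Gaussian concentration, it is within $m^{-1/15}$ of its root mean square, except with probability $2e^{-cm^{4/5}}$. This permits a union bound over $\mathcal P$, the net, and $j$.

Without the conditioning, and for fixed $\xi$, the $o_i$ are independent copies of $O_v$. By Hoeffding's inequality and Lemma 1(a), with high probability

$$\frac1m\sum_i\varphi(o_i)=K(v)-(v-v')K'(v)+O(\delta)$$

for all $j$ and all $\xi$ in the net. Finally, $|W|\le m$ on the event of Lemma 3, so replacing $\Pi_\vartheta$ by its approximation in $\mathcal P$ changes $|\Pi_\vartheta W|$ by at most $m^{-2}$. Now (7) and (10) give (6). □

### 4.2. Proof of Theorem 2

**Proof of (a).** By Lemma 1(c) we may assume $k=O(\log m)$, since otherwise $v_k\le m^{-1/50}$.

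After the algorithm has stopped, we make $O(\log m)$ further steps in order to locate $x^*$. We submit any vector $z^{(0)}$ of norm $r$, and then, alternately,

$$\lambda^{(i)}=Q(Gz^{(i)}-b),\qquad z^{(i+1)}=-r\,H\lambda^{(i)}/\|H\lambda^{(i)}\| .$$

By Lemma 3, $\|H\lambda^{(i)}\|=r+O(\delta)$. Hence $z^{(i+1)}=-H\lambda^{(i)}+O(\delta)$, and

$$\|z^{(i+1)}-z^{(i)}\|^2\le\|\lambda^{(i)}-\lambda^{(i-1)}\|^2+O(\delta)\le(1-\beta)\|z^{(i)}-z^{(i-1)}\|^2+O(\delta).$$

After $O(\log m)$ steps we obtain $\hat x\in X_T$ and $\hat\lambda\in L_T$ such that, with $\xi_s=\langle q_s,\hat x\rangle$,

$$|\xi|=\|\hat x\|=r,\qquad\hat\lambda=\mu(\xi),\qquad\hat x=-H\hat\lambda+O(m^{-1/10}).$$

By Lemma 4, $\|\hat x-x^*\|=O(m^{-1/20})$.

We claim that, for every $t$,

$$\operatorname{dist}(\hat x,X_t)\ge\operatorname{dist}(\hat\lambda,L_t)-O(m^{-1/10}). \tag{11}$$

If $\hat\lambda\notin L_t$, let $\nu$ be the normalized component of $\hat\lambda$ orthogonal to $L_t$. By Lemma 3, $H\nu$ has norm $1+O(\delta)$ and its projection on $X_t$ is $O(\delta)$. Also $\langle\hat x,H\nu\rangle=-\langle\hat\lambda,\nu\rangle+O(m^{-1/10})$. This proves (11).

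Put $w_j=\operatorname{dist}(\hat x,X_{jD})^2=\sum_{s>jD}\xi_s^2$, so that $w_0=r^2$. Lemma 5 holds for all $\xi$ simultaneously, so it applies to our random $\xi$. Together with (11) it gives, for $j<k$,

$$w_{j+1}\ge K(w_j)-(w_j-w_{j+1})K'(w_j)-O(m^{-1/15}).$$

Since $1-K'\ge\beta$, this implies $w_{j+1}\ge\Phi(w_j)-O(m^{-1/15})$. By Lemma 1(d), $w_k\ge v_k-O(m^{-1/15})$. The output $x$ lies in $X_{kD}$, and therefore $\|x-x^*\|^2\ge v_k-O(m^{-1/20})$. □

**Proof of (b).** The numbers $u_t$ and $\sigma_t$ are deterministic. In a round that starts with the value $w$, the $u_t$ decrease towards $\Phi(w)$, and each step multiplies $\sigma_t^2$ by $K'(w)\le1-\beta$. So the round has $O(\log m)$ steps, and it ends with

$$\Phi(w)\le u_t\le\Phi(w)+\theta/\beta .$$

If $t_k$ is the value of $t$ after $k$ rounds, Lemma 1(d) gives $u_{t_k}\le v_k+O(\theta)$.

A round with at least one step reduces $u_t$ by the factor $1-\beta$ or more. A round has no steps only if $F(w)<\theta$. So if the algorithm is continued indefinitely, it makes $T=O(\log^2m)$ steps in all, and $u_T\le\theta/\beta$. We shall apply Lemma 4 to $x^T$.

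The $n$ blocks of $(b,g_1,\dots,g_T)$ are independent copies of $(Z_0,Z_1,\dots,Z_T)$. Let $\Lambda_t$ be the corresponding block of $\lambda_t$, let $\Lambda_0=0$, and put

$$Y=-Z_0+\sum_{s\le T}\sigma_sZ_s+\sqrt{u_T}\,Z\sim\mathcal N(0,R^2I_d).$$

Suppose that step $t$ belongs to a round that begins after step $t'$, so that $w=u_{t'}$. Let $\mathcal H_t$ be the space of square integrable random vectors

$$a+\sum_{t'<s<t}B_sZ_s,$$

where the vector $a$ and the matrices $B_s$ are functions of $Z_0,\dots,Z_{t'}$. These spaces increase with $t$. By Gaussian integration by parts, $\Lambda_t$ is the orthogonal projection of $Q(Y)$ on $\mathcal H_t$. By Lemma 1(a),

$$\alpha\,\mathbb E|\Lambda_t|^2=r^2-K(w)+(w-u_{t-1})K'(w)=r^2-u_t .$$

Consequently the increments $\Lambda_t-\Lambda_{t-1}$ are orthogonal, and

$$\alpha\,\mathbb E|\Lambda_t-\Lambda_{t-1}|^2=\sigma_t^2\ge\theta,\qquad\alpha\,\mathbb E|Q(Y)-\Lambda_T|^2=u_T .$$

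All fourth moments involved are $O(1)$. By Chebyshev's inequality, with high probability,

$$\|\lambda_T-Q(y^T)\|=O(\sqrt\theta), \tag{12}$$

and the Gram matrix of the vectors $(\lambda_t-\lambda_{t-1})/\sigma_t$, where $\lambda_0=0$, differs entrywise from $I$ by $O(\delta/\theta)=O(\theta)$. The $\ell_t$ are the Gram–Schmidt vectors of this system. So $\ell_t=(\lambda_t-\lambda_{t-1})/\sigma_t+O(T\theta)$, and

$$\lambda_t=\sum_{s\le t}\sigma_s\ell_s+O(\sqrt\theta).$$

By construction $A^TL_{t-1}\subset X_{t-1}$. Hence $q_t$ is the normalization of $-(I-\pi_{X_{t-1}})h_t$, and Lemma 3 gives $q_t=-h_t+O(\delta)$. Therefore, for all $t$,

$$x^t=-H\lambda_t+O(\sqrt\theta),\qquad y^t=Gx^t-b,\qquad\|x^t\|^2=r^2-u_t . \tag{13}$$

By (12) and (13), Lemma 4 applies to $rx^T/\|x^T\|$ and $\lambda_T$ with $\eta=O(\sqrt\theta)$. Thus $\|x^T-x^*\|=O(m^{-1/40})$. The $q_t$ are orthonormal, so $\|x^{t_k}-x^T\|^2=u_{t_k}-u_T$. We conclude that $\|x^{t_k}-x^*\|^2\le v_k+O(m^{-1/40})$. □

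**Remark 1.** Let $t$ be the last step of a round. Then $K'(w)\sigma_t^2<\theta$, so $\sigma_t=O(\sqrt\theta)$. The number $\alpha\,\mathbb EZ_s^T\Lambda_t$ equals $(1-\beta)\sigma_s$ for $1\le s<t$, because $Z_s\in\mathcal H_t$, and it vanishes for $s\ge t$. Hence $G^T\lambda_t=(1-\beta)x^t+O(\sqrt\theta)$ with high probability. By (13) and Lemma 3(a), the triple $(x^t,y^t,\lambda_t)$ solves the Newton system (3) with residual $O(m^{-1/20})$.

## 5. Order of convergence

Theorem 2 reduces Problem 1 to the scalar sequence $v_k$. We now relate this sequence to the geometry of $C$.

**Theorem 3.** *Assume Condition 1.*

(a) *For every non-affine closed convex set $C$ we have $v_{k+1}\ge c\,v_k^{3/2}$, and $v_k\le r^2(\beta^2k)^{-k}$ for $k\ge1$.*

(b) *If $C$ is a polyhedron, or a compact convex body with $C^3$ boundary, then $v_{k+1}=O(v_k^{3/2})$.*

(c) *There is a compact convex set $C\subset\mathbb R^2$ such that $v_{k+1}\ge c\,v_k/\log^2(1/v_k)$ for all large $k$.*

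**Proof.** Put $\Omega(v)=K(v)-vK'(v)$. This function is nondecreasing, and $\Omega\le\Phi\le\Omega/\beta$. By Lemma 1(a), and since $P+Q$ is linear,

$$\Omega(t^2)=\alpha\,\mathbb E\,\omega_t(O_{t^2}),\qquad\omega_t(o)=\min_{l\text{ affine}}\mathbb E|P(o+tZ)-l(Z)|^2 .$$

The density of $O_v$ is bounded below on bounded sets, uniformly in $v$. For the lower bounds we use the following observation.

$(*)$ *Let two balls of radius $ct$ lie within distance $O(t)$ of $o$. Suppose that $P$ equals an affine map $l_0$ on the first, and that $|P-l_0|\ge ct$ on the second. Then $\omega_t(o)\ge c't^2$.*

Indeed, let $l$ have $L^2$ error $\eta$. The affine map $l-l_0(o+t\,\cdot)$ has Gaussian $L^2$ norm at most $\eta$ on a ball of radius $c$ at bounded distance from the origin. By equivalence of norms on affine maps, its full $L^2$ norm is $O(\eta)$. So $(P-l_0)(o+tZ)$ has $L^2$ norm $O(\eta)$, and the second ball gives $t=O(\eta)$.

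(a) Working in the affine hull of $C$, we may assume that $C$ has interior points and is not the whole space. Let $o\in C$ satisfy $t\le\operatorname{dist}(o,\partial C)\le2t$. Let $\nu$ be an outer unit normal at a nearest boundary point. Then $(*)$ applies with $l_0=I$ and the balls of radius $t$ about $o$ and $o+4t\nu$.

For small $t$, such points $o$ fill volume at least $ct$ in a fixed bounded set. To see this, join a small ball in the interior of $C$ by parallel segments to a translate outside $C$. The distance to the complement of $C$ is $1$-Lipschitz, so on each segment it lies in $[t,2t]$ on a set of length at least $t$. Thus $\Omega(t^2)\ge ct^3$ for small $t$, and by monotonicity for all $t\le r$. This is the first claim.

For the second, note that $\Omega(v)/v^2=-(K(v)/v)'$. Hence $\int_0^{r^2}\Omega(v)v^{-2}dv\le1-\beta$, which is a Gaussian analogue of Dorronsoro's estimate [8]. For $j\ge1$, Lemma 1(c) gives

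$$\int_{v_j}^{v_{j-1}}\frac{\Omega(v)}{v^2}\,dv\ge\Omega(v_j)\Big(\frac1{v_j}-\frac1{v_{j-1}}\Big)\ge\beta^2\,\frac{v_{j+1}}{v_j}.$$

Therefore $\sum_{j\ge0}v_{j+1}/v_j\le(1-\beta)(1+\beta^{-2})\le\beta^{-2}$. The inequality of arithmetic and geometric means gives $v_k/v_0\le(\beta^2k)^{-k}$.

(b) Let $Y=O_v+\sqrt vZ$ and $Y'=O_v+\sqrt vZ'$. By concavity and Lemma 1(a),

$$\Omega(v)\le v\,(K'(0)-K'(v))=\frac{\alpha v}2\,\mathbb E|DP(Y)-DP(Y')|^2 .$$

For a polyhedron, $DP$ is locally constant outside a finite union $\Sigma$ of hyperplanes. For a smooth body let $\Sigma=\partial C$. Inside $C$ we have $DP=I$. At an outside point $y$, the matrix $DP(y)$ vanishes on the normal at $P(y)$ and equals $(I+\operatorname{dist}(y,C)S)^{-1}$ on the tangent space, where $S\succeq0$ is the shape operator [20, proof of Lemma 2]. So in both cases $DP$ has local Lipschitz constant $O(1+|y|)$ outside $\Sigma$.

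The pairs for which the segment $[Y,Y']$ misses $\Sigma$ therefore contribute $O(v)$ to the expectation. The midpoint of the segment is independent of $Y-Y'$, and it lies within distance $s$ of $\Sigma$ with probability $O(s)$. So the segment meets $\Sigma$ with probability $O(\sqrt v)$. Since $DP$ is bounded, $\Omega(v)=O(v^{3/2})$.

(c) Take disjoint arcs $I_j$, $j\ge20$, of length $j^{-2}$ on the unit circle. Mark points along $I_j$ at angular spacing $2^{-j}$, and let $C$ be the closed convex hull of all marked points. If a marked point $a\in I_j$ has both neighbours in $I_j$, its normal cone has half-angle $2^{-j-1}$. Hence $P=a$ on the ball of radius $\sin2^{-j-1}$ about $sa$, for every $s\ge2$.

Let $2^{-j-1}<t\le2^{-j}$. Let $2\le|o|\le3$, with $o/|o|$ in the middle half of $I_j$. Then $(*)$ applies, with constant $l_0$, to the balls about $|o|a$ and $|o|a'$, where $a,a'$ are consecutive marked points next to $o/|o|$. These points $o$ fill area at least $cj^{-2}$. Thus $\Omega(v)\ge cv/\log^2(1/v)$ for small $v$. □

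## 6. Applications

We now count rounds. We say that $k$ rounds *suffice* for accuracy $\varepsilon$ if some $k$-round algorithm has $\|x-x^*\|\le\varepsilon$ with high probability. We say that they are *necessary* if every algorithm with fewer rounds has $\|x-x^*\|>\varepsilon$ with high probability.

**Corollary 4.** *Assume Condition 1, and let $2m^{-1/100}\le\varepsilon\le c$, with $c$ sufficiently small.*

(a) *For every non-affine $C$, $\log_{3/2}\log(1/\varepsilon)-O(1)$ rounds are necessary. In particular, $\log_{3/2}\log m-O(1)$ rounds are necessary for computing $x^*$ exactly.*

(b) *For polyhedra and compact convex bodies with $C^3$ boundary, $\log_{3/2}\log(1/\varepsilon)+O(1)$ rounds suffice.*

(c) *For every non-affine $C$, $O\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$ rounds suffice. For the set in Theorem 3(c), this order is necessary.*

**Proof.** We have $m^{-1/50}\le\varepsilon^2/4$. By Theorem 2, $k$ rounds suffice if $v_k\le\varepsilon^2/2$, and every $k$-round algorithm fails if $v_k\ge2\varepsilon^2$. Put $l_k=\log(1/v_k)$, which tends to infinity. Theorem 3(a) gives $l_{k+1}\le\frac32l_k+O(1)$ and $l_k\ge k\log k-O(k)$. Theorem 3(b) gives $l_{k+1}\ge\frac32l_k-O(1)$. Theorem 3(c) gives $l_{k+1}\le l_k+2\log l_k+O(1)$ for large $k$. The claims follow. □

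There is no conflict with local quadratic convergence for a fixed instance. In the present model, a quadratic phase can begin only after the error has fallen to a negative power of $m$.

**Example 2.** Let the $E_i$ be half-spaces, as in the experiment of [20]. We take $C=(-\infty,0]$ and $\alpha<2$. Then $\beta=1-\alpha/2$, $R^2=1/\beta$ and $r^2=\alpha/(2-\alpha)$. Put $\cos\phi=1-\beta v$. Two centred Gaussian variables with correlation $\cos\phi$ are both positive with probability $\frac12-\frac\phi{2\pi}$, and this is $K'(v)/\alpha$. Integrating, we get

$$F(v)=\beta v+\frac\alpha{2\pi\beta}(\sin\phi-\phi\cos\phi),\qquad\lim_{k\to\infty}\frac{v_{k+1}}{v_k^{3/2}}=\frac\alpha{3\pi\sqrt{2-\alpha}} .$$

For $n=m$ we have $v_0=1$. The limiting optimal mean square errors after one to four rounds are approximately

$$8.7\cdot10^{-2},\qquad2.5\cdot10^{-3},\qquad1.3\cdot10^{-5},\qquad4.9\cdot10^{-9}.\qquad\square$$

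### 6.1. Conclusions

For Gaussian preimages of a fixed convex set, under Condition 1, we have found the asymptotically best error after any number of rounds, together with a method that attains it. The method starts from the origin and needs no line search and no smoothness of the set. Its rate is governed by how well the projection on $C$ is approximated by affine maps at small scales. The kink of the projection along the boundary of $C$ limits the order to $3/2$.

The lower bound concerns algorithms that reach $A$ through products as in Definition 1, so it does not cover direct factorizations. The matching upper bound stops at accuracy of order $m^{-1/100}$. Higher accuracies, non-Gaussian data, and sets whose dimension $d$ grows with $m$ are not treated here.
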